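# The Smoothed Number of Compromise Solutions in Multicriteria Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compromise solution minimizes a weighted distance to the ideal point. As the norm parameter $p$ grows, the set of all compromise solutions eventually fills the Pareto set. We ask how large this set is for a given $p$. We answer the question for binary problems with $n$ variables and a fixed number $k$ of linear criteria, whose coefficients are independent random numbers in $[-1,1]$ with densities at most $\varphi$. Let $N=n^2\varphi$.

For the $\ell^p$-norm with $1\le p\le N$, the expected number of compromise solutions is at most $(pN)^{(k-1)/2}$, up to a polylogarithmic factor. For fixed $p$ this is the square root of the best known bound for the Pareto set. The bound is attained up to a polylogarithmic factor for every such $p$, provided that $\varphi$ lies between a suitable constant and $2^{\sqrt n}$. The cornered norm behaves differently: in the same range of $\varphi$ it can produce $N^{k-1}/\operatorname{polylog}N$ compromise solutions for every $p\ge1$.

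For quasiconcave densities we also show that either norm misses only $O(N^k/p)$ Pareto optimal solutions in expectation.

**Keywords:** Multicriteria Combinatorial Optimization, Compromise Solutions, Pareto Optimality, Smoothed Analysis

## 1 Introduction

### 1.1 Motivation

A decision maker who works with compromise solutions, a concept due to Yu [18], fixes a norm and then adjusts the weights of the criteria. The norm determines which solutions can be reached in this way. The $\ell^1$-norm reaches the optima of weighted sums. Gearhart [11] showed that the reachable set approaches the Pareto set as the norm parameter $p$ tends to infinity. Büsing, Goetzmann and Matuschke [7] proved that for integral costs a value of $p$ of the order of the largest cost reaches every Pareto optimal solution (see also [8]). Later work studies the weights that lead to a given solution [12], and the value of $p$ needed for solutions with bounded trade-offs [16].

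These results leave open what a moderate value of $p$ offers. *How many solutions can be reached with a given norm parameter?* Does the Euclidean norm offer about as many as scalarization, or about as many as the Pareto set contains? And does it matter whether we use the $\ell^p$-norm or the cornered norm, which play the same role in the reachability theorem of [7]?

Without further assumptions these questions have a degenerate answer. With two criteria, exponentially many cost vectors can lie on a line of slope $-1$, and then all of them are reached. The usual way to exclude such coincidences is smoothed analysis, which Beier and Vöcking [3] introduced to multicriteria optimization. In this model we determine the answer up to logarithmic factors. For the $\ell^p$-norm, each criterion beyond the first contributes a factor of $\sqrt p$, until the size of the Pareto set is reached. For the cornered norm that size can be reached already at $p=1$.

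### 1.2 Definitions and Notations

We maximize $k\ge2$ linear criteria over an arbitrary non-empty set $\mathcal X\subseteq\{0,1\}^n$, where $n\ge 2$. The number $k$ is fixed, and all constants may depend on it. The coefficients form a matrix $C\in[-1,1]^{k\times n}$ with rows $c_1,\dots,c_k$ and columns $c^1,\dots,c^n$. The set of cost vectors is $\mathcal Y:=\{Cx:x\in\mathcal X\}$, and $\mathcal Y_P$ is the set of its non-dominated elements. We write $|\cdot|$ for Euclidean length and $\log$ for the binary logarithm.

**Definition 1.1** (Ideal Point, Regret). *The ideal point $y^*$ has the coordinates $y^*_l=\max_{y\in\mathcal Y}y_l$. The regret of $x\in\mathcal X$ is the vector $r(x):=y^*-Cx\in[0,n]^k$.*

**Definition 1.2** (Smooth Instance). *Let $\varphi\ge1$. An instance is $\varphi$-smooth if the entries of $C$ are independent and each has a density bounded by $\varphi$. It is quasiconcave if each of these densities is non-decreasing up to some point and non-increasing after it.*

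The set $\mathcal X$ and the densities are chosen by an adversary. For example, each coefficient may be uniform on an interval of length $1/\varphi$. Throughout the paper,
$$d:=k-1,\qquad N:=n^2\varphi .$$
Almost surely, any two solutions differ in every criterion. We therefore identify solutions with their cost vectors.

### 1.3 Considered Norms

For $p\in[1,\infty)$ and weights $\lambda\in\mathbb R^k_{\ge0}\setminus\{0\}$, the weighted $\ell^p$-norm and the weighted *cornered* norm of a vector $r\ge0$ are
$$\|r\|_p^\lambda=\Big(\sum_l(\lambda_lr_l)^p\Big)^{1/p},\qquad \langle\!\langle r\rangle\!\rangle_p^\lambda=\max_l\lambda_lr_l+\frac1p\sum_l\lambda_lr_l .$$
Following [7], $\mathrm{CS}_\ell(p)$ is the set of solutions that minimize $\|r(x)\|_p^\lambda$ for at least one $\lambda$. The set $\mathrm{CS}_c(p)$ is defined in the same way for the cornered norm, and $\mathrm{CS}(p)$ stands for either set.

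### 1.4 Basic Properties and Known Bounds

We will use three simple facts.

- (i) Almost surely $\mathrm{CS}(p)\subseteq\mathcal Y_P$, since a dominating solution is then strictly better in every criterion.
- (ii) If $r_l(x)=0$ for some $l$, then $x\in\mathrm{CS}(p)$, as we can put all the weight on criterion $l$.
- (iii) $\mathrm{CS}_\ell(1)\subseteq\mathrm{CS}_\ell(p)$. Indeed, let $x$ minimize $w\cdot r(x)$, and assume $r(x)>0$ by (ii). By convexity of $t\mapsto t^p$, it is optimal for the weights given by $\lambda_l^p=w_lr_l(x)^{1-p}$.

The expected size of $\mathcal Y_P$ in smooth instances was bounded in a series of papers [3, 2, 17, 15, 6]. We need the last of these bounds.

**Theorem 1.3** (Brunsch and Röglin [6, Theorem 3]). *Every quasiconcave $\varphi$-smooth instance satisfies $\mathbb E|\mathcal Y_P|=O(N^d)$.*

By (i), this also bounds the number of compromise solutions, and we know of no better earlier bound for any $p>1$. For weighted sums, the smoothed number of optima was studied by Kelner and Nikolova [13]. The lower bound $\Omega(n^d)$ for random instances in [5] counts optima of weighted sums, so by (iii) it applies to $\mathrm{CS}_\ell(p)$. None of these results describes the dependence on $p$, which is the subject of this paper.

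The table summarizes our results. It lists the largest possible expected number of compromise solutions in quasiconcave $\varphi$-smooth instances, up to factors polylogarithmic in $N$. It is valid for large $n$ and $\varphi_0\le\varphi\le2^{\sqrt n}$, where $\varphi_0$ is a constant.

| | $1\le p\le N$ | $p\ge N$ |
|---|---|---|
| $\ell^p$-norm | $(pN)^{d/2}$ | $N^d$ |
| cornered norm | $N^d$ | $N^d$ |

For fixed $p$ and fixed $\varphi\ge\varphi_0$, the entry for the $\ell^p$-norm is $\Theta(n^{k-1})$, with no logarithmic factor.

**Structure of the paper.** Section 2 proves the upper bound for the $\ell^p$-norm, which holds for arbitrary bounded densities. Section 3 contains the lower bounds for both norms. In Section 4 we determine how large $p$ has to be to reach most of the Pareto set.

## 2 How Many Solutions the $\ell^p$-Norm Can Reach

This section proves our main upper bound.

**Theorem 2.1.** *Consider a $\varphi$-smooth instance.*

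- (i) *For every fixed $\delta\in(0,1]$ and all $1\le p\le N^{1-\delta}$, we have $\mathbb E|\mathrm{CS}_\ell(p)|=O\big((pN)^{d/2}\big)$, where the constant depends only on $k$ and $\delta$.*
- (ii) *For all $1\le p\le N$, we have $\mathbb E|\mathrm{CS}_\ell(p)|=O\big((pN)^{d/2}\log^kN\big)$.*

The proof has three ingredients. In 2.1 we show that a fixed linear objective has few nearly optimal solutions. In 2.2 we turn this into a bound on the number of solutions that are optimal for some parameter value. The distance to the ideal point is not linear in the random coefficients, and the ideal point is itself random. In 2.3 we remove both difficulties, one criterion at a time.

Throughout the section, $\varepsilon:=1/(200\,n\varphi)$.

### 2.1 Few Solutions Are Nearly Optimal

The first lemma is a second-moment version of the bounds on winner gaps in [4, 17].

**Lemma 2.2.** *Let $\mathcal X'\subseteq\{0,1\}^n$ be non-empty and let $A:\mathcal X'\to\mathbb R$ be arbitrary. Let $c\in\mathbb R^n$ have independent entries with densities at most $\varphi$. If $m$ is the number of $x\in\mathcal X'$ for which $c\cdot x+A(x)$ is within $\varepsilon$ of its maximum, then $\mathbb E\,m^2\le4$.*

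*Proof.* Let $\varrho$ be the affine dimension of the set of these nearly optimal solutions. The projection onto some $\varrho$ coordinates maps its affine hull bijectively onto $\mathbb R^\varrho$. Hence $m\le2^\varrho$. Moreover, if $\varrho\ge q$, there is a set $J$ of $q$ coordinates such that the projections of the nearly optimal solutions affinely span $\mathbb R^J$.

Fix $J$ with $|J|=q\ge1$, and fix the entries of $c$ outside $J$. For each pattern $s\in\{0,1\}^J$ that occurs in $\mathcal X'$, let $A_s$ be the maximum of $A(x)+\sum_{i\notin J}c_ix_i$ over all $x$ with this pattern. For $z\in\mathbb R^J$ put
$$f(z):=\max_s\,(A_s+s\cdot z),\qquad h_s(z):=f(z)-A_s-s\cdot z\ge0 .$$
A *$z$-simplex* is a simplex whose vertices are affinely independent patterns $s_0,\dots,s_q$ with $h_{s_a}(z)\le\varepsilon$ for all $a$. Let $G$ be the set of all $z$ for which a $z$-simplex exists. If the projections span $\mathbb R^J$, then $c_J\in G$. We claim that
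$$\operatorname{vol}G\le(q+1)\big(8(q+1)\varepsilon\big)^q. \tag{2.1}$$

The *core* of a simplex consists of the points whose barycentric coordinates are all at least $1/(2q+2)$. The core of a $z$-simplex lies in $[0,1]^J$ and has volume at least $2^{-q}/q!$. Let $\Omega$ be the set of pairs $(z,v)$ such that $v$ lies in the core of a $z$-simplex. Then
$$\operatorname{vol}\Omega\ge 2^{-q}\operatorname{vol}G/q!\,.$$

Now fix $v$ and let $\Omega_v:=\{z:(z,v)\in\Omega\}$. If $v=\sum_a\theta_as_a$ is a convex combination of patterns, then
$$f(z)-v\cdot z=\sum_a\theta_aA_{s_a}+\sum_a\theta_ah_{s_a}(z)\qquad\text{for all }z. \tag{2.2}$$
Thus every $z\in\Omega_v$ minimizes the left-hand side up to an error of $\varepsilon$. Fix one $z_0\in\Omega_v$ together with its simplex $s_0,\dots,s_q$. By (2.2), every $z\in\Omega_v$ satisfies $\sum_a\theta_ah_{s_a}(z)\le2\varepsilon$, and hence $\sum_ah_{s_a}(z)\le4(q+1)\varepsilon$.

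Let $b$ be the index of the smallest term in this sum. The $q$ numbers $h_{s_a}(z)-h_{s_b}(z)$ with $a\ne b$ are non-negative, and their sum is at most $4(q+1)\varepsilon$. They form an affine function of $z$ whose determinant is a non-zero integer. Summing over $b$ gives
$$\operatorname{vol}\Omega_v\le(q+1)\big(4(q+1)\varepsilon\big)^q/q!\,.$$
Integration over $v\in[0,1]^J$ proves (2.1).

A union bound over $J$ and the inequality $(q+1)^q\le e^qq!$ now give
$$\Pr[\varrho\ge q]\le\frac{n^q}{q!}\,\varphi^q(q+1)\big(8(q+1)\varepsilon\big)^q\le(q+1)8^{-q}.$$
Therefore $\mathbb E\,m^2\le\sum_{q\ge0}(q+1)2^{-q}=4$. $\square$

### 2.2 From Nearly Optimal to Optimal Solutions

The next lemma is deterministic, and it is the source of the square root. The exponent $d/2$ is familiar from the approximation of convex bodies [9]. The idea of pairing a region with its polar and bounding the product of their volumes is taken from work on that problem [1].

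**Lemma 2.3.** *Let $(a_x)$ be a finite family of affine functions on $Q=[0,1]^d$ whose gradients $g_x$ satisfy $|g_{x,l}|\le\sigma_l$ for all $l$. Let $f:=\max_xa_x$, let $\eta>0$, and let $m(\alpha)$ be the number of $x$ with $a_x(\alpha)\ge f(\alpha)-5\eta$. Then the number $U$ of those $x$ for which $a_x=f$ somewhere in $Q$ satisfies*
$$U^2=O\Big(\prod_{l}\big(1+\sigma_l/\eta\big)\cdot\int_Qm(\alpha)^2\,d\alpha\Big).$$

*Proof.* From now on $x$ and $z$ range over the $U$ indices to be counted. The function $h_x:=f-a_x$ is convex and non-negative, and it vanishes at some $\alpha_x\in Q$. Define
$$S_x:=\{\alpha\in Q:h_x(\alpha)\le\eta\},\qquad K_x:=\{v:|v\cdot(\alpha-\alpha')|\le\eta/2\ \ \forall\alpha,\alpha'\in S_x\}.$$

The set $S_x$ contains a box with side lengths $\min\{1/2,\eta/(2d\sigma_l)\}$. Hence $|v_l|\le\max\{\eta,d\sigma_l\}$ for all $v\in K_x$, and all the sets $g_x+K_x$ lie in one box of volume $V=O(\prod_l(\eta+\sigma_l))$.

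By John's theorem there is an ellipsoid $E$, centered at the origin, such that a translate of $S_x$ lies between $E$ and $dE$. Then $K_x$ contains $\frac{\eta}{4d}E^\circ$, where $E^\circ$ is the polar ellipsoid. The product $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $d$, so
$$\operatorname{vol}S_x\cdot\operatorname{vol}K_x=\Omega(\eta^d). \tag{2.3}$$

We claim that if $g_x+K_x$ and $g_z+K_z$ have a common point $q$, then $h_z\le5\eta$ on $S_x$. For $v\in K_x$ and $\alpha\in Q$ we have
$$|v\cdot(\alpha-\alpha_x)|\le\tfrac12\max\{\eta,h_x(\alpha)\}.$$
For $\alpha\in S_x$ this is the definition of $K_x$. Otherwise it holds because $\alpha_x+\frac{\eta}{h_x(\alpha)}(\alpha-\alpha_x)\in S_x$ by convexity.

Put $\psi(\alpha):=f(\alpha)-q\cdot\alpha$. Then $\psi(\alpha)-\psi(\alpha_x)=h_x(\alpha)-(q-g_x)\cdot(\alpha-\alpha_x)$. This difference is at least $(h_x(\alpha)-\eta)/2$ on $Q$, and at most $3\eta/2$ on $S_x$. The same holds with $z$ in place of $x$. For $\alpha\in S_x$ we obtain
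$$\frac{h_z(\alpha)-\eta}2\le\big(\psi(\alpha)-\psi(\alpha_x)\big)-\big(\psi(\alpha_z)-\psi(\alpha_x)\big)\le\frac{3\eta}2+\frac\eta2 ,$$
which proves the claim.

Let $\mu_x:=\min_{\alpha\in S_x}m(\alpha)\ge1$. By the claim, a point of $g_x+K_x$ lies in at most $\mu_x$ of the sets $g_z+K_z$. Also, a point $\alpha$ lies in at most $m(\alpha)$ of the sets $S_x$. Consequently
$$\sum_x\frac{\operatorname{vol}K_x}{\mu_x}\le V,\qquad\sum_x\mu_x\operatorname{vol}S_x\le\int_Qm(\alpha)^2\,d\alpha .$$
The Cauchy–Schwarz inequality and (2.3) give $U^2\eta^d=O(V\int_Qm^2)$. $\square$

### 2.3 Proof of Theorem 2.1

Fix a parameter $\gamma\in(0,1/4]$. We will show that for all $p\ge1$,
$$\mathbb E|\mathrm{CS}_\ell(p)|=O\big(\gamma^{-d}(pN)^{d/2}+N^{\gamma d}p^d\log^kN\big). \tag{2.4}$$
Part (i) follows with $\gamma=\delta/4$, and part (ii) with $\gamma=1/(4\log N)$.

By Lemma 2.2, the expected number of solutions with $r_l(x)\le\varepsilon$ for some $l$ is at most $2k$. It remains to count the other compromise solutions.

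**Step 1: Removing one coordinate of the ideal point.** Let $x$ minimize $\sum_l\nu_lr_l(\cdot)^p$, where $\nu_l=\lambda_l^p$, and suppose that $r_l:=r_l(x)>\varepsilon$ for all $l$. Choose a criterion $j$ that maximizes $\nu_jr_j^{p-\gamma}$. Choose the integer $t$ for which $\rho:=2^{-t}n$ satisfies $\rho\le r_j<2\rho$. Then $0\le t\le\log(400N)$. Put
$$\beta:=p/\rho,\qquad s:=\frac{2^{-\gamma t}}{6k},\qquad u(x'):=\big(r_l(x')^p\big)_{l\ne j}\in\mathbb R^d .$$
The function $u$ does not depend on the row $c_j$.

For $x'\in\mathcal X$ let $\Delta:=r_j(x')-r_j=c_j\cdot(x-x')$. Since $\beta\ge p/r_j$,
$$r_j(x')^p-r_j^p\le r_j^p\big(e^{p\Delta/r_j}-1\big)\le p\,r_j^{p-1}\int_0^\Delta e^{\beta\tau}d\tau=r_j^{p-1}\rho\,\big(e^{\beta\Delta}-1\big).$$
Define
$$W:=\nu_jr_j^{p-1}\rho>0,\qquad F:=W+\sum_{l\ne j}\nu_lr_l^p,\qquad\alpha:=(\nu_l/F)_{l\ne j}.$$
The optimality of $x$ gives $F\,\alpha\cdot u(x')+We^{\beta\Delta}\ge F$. As $1-\alpha\cdot u(x)=W/F$, this says that
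$$x\text{ maximizes }\quad e^{\beta c_j\cdot x'}\big(1-\alpha\cdot u(x')\big)\quad\text{over }x'\in\mathcal X. \tag{2.5}$$
This expression is affine in $\alpha$. Where it is positive, its logarithm is affine in $c_j$. It no longer contains $y_j^*$.

We have $\nu_jr_j^p\le2W$, so the choice of $j$ gives $\alpha_lu_l(x)\le2(W/F)(r_l/\rho)^\gamma$ for $l\ne j$. Summing over $l$ and using $r_l\le n$, we get $1\le2k\,2^{\gamma t}\,W/F$. Hence
$$\alpha\cdot u(x)\le1-3s,\qquad\alpha_lu_l(x)\le\min\{1,\,2(r_l/\rho)^\gamma\}. \tag{2.6}$$
In particular $\alpha_l<\varepsilon^{-p}$.

**Step 2: Cutting the parameter space into boxes.** Fix $j$ and $t$, and let $A_0:=s\,n^{-p}/d$. Let $\mathcal I$ consist of $[0,A_0]$ and of those intervals $[(1+s)^iA_0,(1+s)^{i+1}A_0]$, $i\ge0$, whose left endpoint is at most $\varepsilon^{-p}$. For $I\in\mathcal I$ with left endpoint $A_I$ and length $|I|$, put
$$\tau_I:=\min\big\{1,(A_I\rho^p)^{-\gamma/p}\big\},$$
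with $\tau_I=1$ if $A_I=0$. For a box $Q=\prod_{l\ne j}I_l$ with all $I_l\in\mathcal I$, define
$$\mathcal X_Q:=\big\{x'\in\mathcal X:\ \alpha'\cdot u(x')\le1-s\ \ \forall\alpha'\in Q,\quad|I_l|\,u_l(x')\le2s\tau_{I_l}\ \ \forall l\ne j\big\}.$$
This set does not depend on $c_j$.

The solution $x$ from Step 1 belongs to $\mathcal X_Q$ for a box $Q$ that contains its $\alpha$. To check the first condition, note that every $\alpha'\in Q$ has $\alpha_l'\le(1+s)\alpha_l+A_0$. So (2.6) gives
$$\alpha'\cdot u(x)\le(1+s)(1-3s)+s\le1-s .$$
The second condition is clear if $I_l=[0,A_0]$. Otherwise $|I_l|u_l(x)\le s\,\alpha_lu_l(x)$, and the condition follows from (2.6), because $A_{I_l}r_l^p\le1$.

**Step 3: Counting in one box.** Fix $Q$ and all rows other than $c_j$, and assume $\mathcal X_Q\ne\emptyset$. For $x'\in\mathcal X_Q$ let $a_{x'}(\alpha)$ be the expression in (2.5) divided by $\max_{z\in\mathcal X_Q}e^{\beta c_j\cdot z}$. The maximum $f$ of these functions is at least $s$ on $Q$. After rescaling $Q$ to the unit cube, their partial derivatives are bounded in absolute value by $\sigma_l:=2s\tau_{I_l}$.

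We apply Lemma 2.3 with $\eta:=s\min\{1,\beta\varepsilon\}/10$. If $a_{x'}(\alpha)\ge f(\alpha)-5\eta$, then
$$a_{x'}(\alpha)\ge\big(1-\tfrac12\min\{1,\beta\varepsilon\}\big)f(\alpha)\ge e^{-\beta\varepsilon}f(\alpha).$$
This means that $c_j\cdot x'+\beta^{-1}\ln(1-\alpha\cdot u(x'))$ is within $\varepsilon$ of its maximum over $\mathcal X_Q$. By Lemma 2.2, $\mathbb E\,m(\alpha)^2\le4$ for every $\alpha\in Q$. Furthermore,
$$\sigma_l/\eta=20\,\tau_{I_l}\max\{1,\,200\cdot2^{-t}N/p\}.$$
By Lemma 2.3 and Jensen's inequality, the expected number of solutions assigned to $(j,t,Q)$ is
$$O\Big(\prod_{l\ne j}\Big(1+\sqrt{\tau_{I_l}\,2^{-t}N/p}\Big)\Big). \tag{2.7}$$

**Step 4: Summation.** We have $|\mathcal I|=O(s^{-1}p\log N)$. Of these intervals, $O(s^{-1}p(t+1))$ have $A_I\le\rho^{-p}$. On the others, $\sqrt{\tau_I}$ decreases geometrically with ratio $(1+s)^{-\gamma/(2p)}$. Hence
$$\sum_{I\in\mathcal I}\sqrt{\tau_I}=O\big(s^{-1}p\,(t+1/\gamma)\big).$$
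The sum of (2.7) over all boxes factors over the coordinates, and it is
$$O\Big(2^{\gamma dt}\Big(p\log N+(t+1/\gamma)\,2^{-t/2}\sqrt{pN}\Big)^d\Big).$$
Finally we sum over $j\in[k]$ and $0\le t\le\log(400N)$. Since $\gamma\le1/4$, we have $\sum_t(t+1/\gamma)^d2^{(\gamma-1/2)dt}=O(\gamma^{-d})$. This proves (2.4). $\square$

**Remark.** Nothing is assumed about the structure of $\mathcal X$. The theorem therefore applies to spanning trees, paths, matchings and all other binary problems. Minimization problems are covered by replacing $C$ with $-C$.

## 3 Lower Bounds

We now show that the exponents in Theorem 2.1 are correct, and that the cornered norm admits no such bound.

**Theorem 3.1.** *There are constants $\varphi_0$ and $n_0$ such that the following holds for all $n\ge n_0$, all $\varphi_0\le\varphi\le2^{\sqrt n}$ and all $p\in[1,\infty)$. Each of the bounds*

- (i) $\mathbb E|\mathrm{CS}_\ell(p)|=\Omega\big((N\min\{p,N\})^{d/2}/\log^{3d}N\big)$,
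- (ii) $\mathbb E|\mathrm{CS}_c(p)|=\Omega\big(N^d/\log^{3d}N\big)$,
- (iii) $\mathbb E|\mathrm{CS}_\ell(p)|=\Omega\big(N^{d/2}/\log^{3d/2}\varphi\big)$

*is attained by a $\varphi$-smooth instance whose coefficients are uniformly distributed on intervals.*

In 3.1 and 3.2 we prove (ii), and (i) for $p\ge2$. In 3.3 we prove (iii), which implies (i) for $p\le2$.

### 3.1 Compromise Solutions Near an Almost Supported Point

The difference between the two norms is visible in the following deterministic lemma. Let $\zeta:=1/(8k+8)$.

**Lemma 3.2.** *Let $y\in\mathcal Y$, $r:=y^*-y$, $w\in\mathbb R^k$ and $D,\varepsilon_0>0$. Suppose that all the numbers $r_l/D$ and $\sqrt k\,w_l$ lie in $[1-\zeta,1+\zeta]$, and that $w\cdot(y'-y)\le\varepsilon_0$ for all $y'\in\mathcal Y$. Then*

- (i) *for $p\ge2$, some point of $\mathrm{CS}_\ell(p)$ has distance $O(\varepsilon_0+\sqrt{D\varepsilon_0/p})$ from $y$;*
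- (ii) *for $p\ge1$, some point of $\mathrm{CS}_c(p)$ has distance $O(\varepsilon_0)$ from $y$.*

*Proof.* Put $\omega_l:=kw_lr_l/(w\cdot r)$. Then $\sum_l\omega_l=k$ and $\omega_l\ge1-4\zeta=1-\frac1{2k+2}$. For $y'\in\mathcal Y$ write $y^*_l-y'_l=r_l(1+z_l)$, where $z_l\ge-1$. The assumption becomes
$$\sum_l\omega_lz_l\ge-\varepsilon',\qquad\varepsilon':=\frac{k\varepsilon_0}{w\cdot r}=O(\varepsilon_0/D). \tag{3.1}$$

(i) Let $y'$ be a compromise solution for the weights $\lambda_l=\omega_l^{1/p}/r_l$. Comparison with $y$ gives $\sum_l\omega_l(1+z_l)^p\le k$. Let
$$B(z):=\frac{(1+z)^p-1}p-z .$$
Together with (3.1) we get $\sum_l\omega_lB(z_l)\le\varepsilon'$.

The function $B$ is convex and $B(0)=B'(0)=0$. For $z\ge-1/p$ we have $B''(z)\ge p(1-1/p)^{p-1}\ge p/e$. It follows that $B(z)\ge\min\{pz^2,|z|\}/(2e)$ for all $z\ge-1$. So $|z_l|=O(\varepsilon'+\sqrt{\varepsilon'/p})$, and we multiply by $r_l=O(D)$.

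(ii) Let $y'$ be a compromise solution for the weights $\lambda_l=1/r_l$. Put $Z:=\max_lz_l$ and $P:=\sum_l(Z-z_l)\ge0$. Comparison with $y$ gives $Z+(kZ-P)/p\le0$, so $Z\le P/(k+1)$. By (3.1),
$$-\varepsilon'\le kZ-\sum_l\omega_l(Z-z_l)\le\frac{kP}{k+1}-\Big(1-\frac1{2k+2}\Big)P=-\frac P{2k+2}.$$
Hence $P\le(2k+2)\varepsilon'$ and $-\varepsilon'/k\le Z\le2\varepsilon'$. So $|z_l|=O(\varepsilon')$ for all $l$. $\square$

### 3.2 An Instance with a Flat Pareto Front

We construct many well separated points to which Lemma 3.2 applies. They arise from optima of weighted sums by changing a few variables of very small reduced cost. This device comes from the analysis of integrality gaps of random knapsack problems by Lueker [14] and by Dyer and Frieze [10].

**The instance.** Let $\mathcal X=\{0,1\}^n$, $w^0:=\mathbb 1/\sqrt k$ and $H:=\{y:w^0\cdot y=0\}$. The columns of $C$ are
$$c^i=a^i+\xi^i/\varphi ,$$
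where $a^i$ is uniform in the ball of radius $1/2$ in $H$, $\xi^i$ is uniform in $[-1,1]^k$, and all these vectors are independent. We take $\varphi_0\ge4\sqrt k$, so that $|c^i|\le3/4$. For fixed $a^1,\dots,a^n$ the instance is of the kind required in Theorem 3.1. It therefore suffices to bound the expectation over both the $a^i$ and the $\xi^i$.

Let $t_i$ be the orthogonal projection of $c^i$ onto $H$. For $\theta\in H$ with $|\theta|\le1$ define
$$w^\theta:=w^0+\theta/\varphi,\qquad R_i(\theta):=\varphi\,w^\theta\cdot c^i=w^0\cdot\xi^i+\theta\cdot t_i .$$
The weighted sum with weights $w^\theta$ is maximized by the solution $x^\theta$ that has $x_i^\theta=1$ exactly if $R_i(\theta)>0$.

Given $\xi^i$, the vector $t_i$ is uniform in a ball of radius $1/2$ that contains $\{t\in H:|t|\le1/4\}$. The density of $w^0\cdot\xi^i$ is bounded, and it is bounded away from zero on $[-1/2,1/2]$. We conclude:

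> **(D)** On the set $\{|t|\le1/4,\ |R|\le1/4\}$, the density of $(t_i,R_i(\theta))$ lies between two positive constants.

**Parameters.** We use constants $\theta_0\le1$ and $K_1,K_2,K_3\ge1$. They are chosen in the order $\theta_0,K_1,K_2,K_3$, and $n_0$ is chosen last. Put
$$m:=\lceil d\log(n\varphi)\rceil,\qquad h:=K_1m/n,\qquad\varepsilon_0:=mh/\varphi .$$
Then $m=\Theta(\log N)$ and $m=O(\sqrt n)$.

A *$\theta$-candidate* is the cost vector of a solution obtained from $x^\theta$ by changing at most $m$ variables, each with $|R_i(\theta)|\le h$. Every $\theta$-candidate $y$ satisfies
$$|y-Cx^\theta|\le m,\qquad w^\theta\cdot(y'-y)\le\varepsilon_0\quad\forall y'\in\mathcal Y. \tag{3.2}$$
Set
$$\Delta:=K_2\big(\varepsilon_0+\sqrt{n\varepsilon_0/p}\big)\ \text{ for the }\ell^p\text{-norm},\qquad\Delta:=K_2\varepsilon_0\ \text{ for the cornered norm}.$$
We choose $K_2$ so that $\Delta$ is more than twice the distance guaranteed by Lemma 3.2 whenever $D\le n$. In both cases $\Delta=O(m)$ and $\Delta^d\ge2^{-m}$.

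Finally, let $\Theta$ be a maximal subset of $\{\theta\in H:|\theta|\le\theta_0\}$ with pairwise distances at least $K_3m/n$. Comparing volumes gives $|\Theta|=\Omega((n/m)^d)$ and $|\Theta|\le(3n)^d$.

**Step 1: With probability $1-o(1)$, Lemma 3.2 applies to all $\theta$-candidates with $\theta\in\Theta$.** We have
$$r_l(x^\theta)=\sum_i\big(\max\{c_{li},0\}-c_{li}x_i^\theta\big),$$
a sum of independent, identically distributed terms in $[0,1]$.

For $\theta=0$, the mean $D_0$ of a term does not depend on $l$, by symmetry. The variable $x^0_i$ is independent of $a^i$, and $\mathbb E\,a^i=0$. So $D_0\ge\mathbb E\max\{a^i_l,0\}-2/\varphi$, which is at least a positive constant once $\varphi_0$ is large.

For $|\theta|\le\theta_0$, the event $x_i^\theta\ne x_i^0$ implies $|w^0\cdot\xi^i|\le\theta_0$, which has probability $O(\theta_0)$. We choose $\theta_0$ so small that the mean changes by at most $\zeta D_0/3$, and that $\sqrt k\,w_l^\theta\in[1-\zeta,1+\zeta]$.

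Put $D:=nD_0\le n$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $|r_l(x^\theta)-D|\le2\zeta D/3$ for all $l$ and all $\theta\in\Theta$. Since $m=o(n)$, the claim follows from (3.2).

**Step 2: For each $\theta\in\Theta$, with probability at least $3/4$ there are $\Omega(\Delta^{-d})$ $\theta$-candidates with pairwise distances greater than $\Delta$.** Call $i$ *free* if $|t_i|\le1/4$ and $|R_i(\theta)|\le h$. By (D) this has probability $\Omega(h)$. For large $K_1$, there are therefore at least $m$ free indices with probability at least $7/8$.

Condition on the set of free indices and on the signs of their $R_i(\theta)$. By (D), the vectors $t_i$ of the free indices are then independent, with densities bounded by a constant. Changing all subsets of the first $m$ free variables produces $2^m$ candidates. The difference of two of them projects to a non-empty sum of vectors $\pm t_i$ with fixed signs. So it has length at most $\Delta$ with probability $O(\Delta^d)$.

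By Markov's inequality, with probability at least $7/8$ only $O(4^m\Delta^d)$ pairs are that close. By Turán's theorem, a graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$. We obtain a separated set of size at least
$$\frac{4^m}{2^m+O(4^m\Delta^d)}=\Omega(\Delta^{-d}).$$

**Step 3: With probability $1-o(1)$, candidates for different elements of $\Theta$ have distance greater than $\Delta$.** Let $\theta\ne\theta'$ be in $\Theta$ and put $v:=\theta-\theta'$. Since $R_i(\theta)-R_i(\theta')=v\cdot t_i$, all terms of
$$v\cdot\big(Cx^\theta-Cx^{\theta'}\big)=\sum_i(v\cdot t_i)\big(x_i^\theta-x_i^{\theta'}\big)$$
are non-negative. A term is at least $|v|/8$ if $|t_i|\le1/4$, $v\cdot t_i\ge|v|/8$ and $0<R_i(\theta)\le|v|/8$. By (D), this event has probability at least $\kappa|v|$ for a constant $\kappa>0$.

By the Chernoff bound, it occurs for at least $\kappa n|v|/2$ indices, except with probability at most $\exp(-\kappa K_3m/8)$. In that case
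$$|Cx^\theta-Cx^{\theta'}|\ge\kappa n|v|/16\ge\kappa K_3m/16 .$$
We choose $K_3$ so that this distance exceeds $2m+\Delta$ and the failure probability is at most $n^{-3d}$. A union bound over all pairs and (3.2) complete the step.

**Counting.** When the events of Steps 1 and 3 occur, Lemma 3.2 maps the separated candidates of Step 2, for all $\theta\in\Theta$ together, to distinct compromise solutions. For each $\theta$, these two events and the event of Step 2 hold simultaneously with probability at least $1/2$. Hence
$$\mathbb E|\mathrm{CS}(p)|=\Omega\big(|\Theta|\,\Delta^{-d}\big)=\Omega\Big(\Big(\frac n{m\Delta}\Big)^d\Big).$$
For the cornered norm, $n/(m\Delta)=\Omega(N/m^3)$. For the $\ell^p$-norm with $p\ge2$, it is $\Omega(\min\{N/m^3,\sqrt{pN}/m^2\})$. This proves Theorem 3.1(ii), and (i) for $p\ge2$. $\square$

**Remark.** These two bounds also hold for the multicriteria shortest path and minimum spanning tree problems. Take a path with $n$ links and double every link. Give the two edges of link $i$ the costs $(\mathbb 1\pm a^i)/2$, and add to every entry independent noise, uniform in $[-\frac1{2\varphi},\frac1{2\varphi}]$. Up to a translation this is the instance above, except that the entries of $\xi^i$ have a triangular distribution. The proof applies unchanged.

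### 3.3 Small Norm Parameters

To prove Theorem 3.1(iii) it suffices to count optima of weighted sums, by 1.4(iii). As in [5], we count them through the cells of a hyperplane arrangement.

Let $b\ge1$ be the largest integer with $24kb\,4^b<\varphi$. Put $T:=2^b$ and $G:=\lfloor n/(3bd)\rfloor$. Then $T=\Theta(\sqrt{\varphi/\log\varphi})$ and $G=\Theta(n/\log\varphi)$.

For each $l\in[d]$ we introduce $G$ *blocks of type $l$*. A block has $3b$ variables, which are required to be the binary digits of $i$ and of $i^2$ for some *option* $i\in\{0,\dots,T-1\}$. All remaining variables are fixed to $0$. We choose the means of the coefficients so that option $i$ contributes $i/(2T)$ to criterion $l$, contributes $-i^2/(4T^2)$ to criterion $k$, and contributes $0$ to the other criteria. Every coefficient receives independent noise, uniform in $[-1/\varphi,1/\varphi]$.

Consider the weights $(\theta,1)$ with $\theta\in[0,1]^d$. The weighted sum is maximized block by block. In a block of type $l$, option $i$ has the value
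$$\theta_l^2/4-(\theta_l-i/T)^2/4,$$
up to an error of at most $3bk/\varphi<1/(8T^2)$. So for $\theta_l\in[i/T,(i+1)/T]$, the best option is $i$ or $i+1$. It is $i$ at the left end of this interval and $i+1$ at the right end.

Fix one of the $(T-1)^d$ cubes of side $1/T$ into which the grid divides $[0,1-1/T]^d$. Inside it, the best option of a block of type $l$ is determined by a hyperplane that strictly separates the two facets of the cube orthogonal to direction $l$. If we select one block of each type, the $d$ hyperplanes meet in the interior of the cube, by the Poincaré–Miranda theorem.

The coefficient vectors of the hyperplanes of different blocks are independent and have densities. So the arrangement is almost surely in general position, and it has at least $G^d$ vertices in the interior of the cube. Each vertex is the lowest point of some cell with respect to a fixed generic direction. Thus at least $G^d$ cells meet the interior of the cube, and they have distinct optimal solutions.

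A solution arises from at most $2^d$ cubes. Almost surely, therefore,
$$|\mathrm{CS}_\ell(p)|\ge|\mathrm{CS}_\ell(1)|\ge\big(G(T-1)/2\big)^d=\Omega\big(N^{d/2}/\log^{3d/2}\varphi\big).$$
This completes the proof of Theorem 3.1. $\square$

**Conclusion.** Theorems 1.3, 2.1 and 3.1 together give the table in Section 1.4. Theorems 2.1(i) and 3.1(iii) give the order $\Theta(n^{k-1})$ for fixed $p$ and fixed $\varphi\ge\varphi_0$.

## 4 The Norm Parameter for Perturbed Instances

The value of $p$ that is proved in [7] to reach the whole Pareto set grows with the largest integral cost, so it can be exponential in the input size. For quasiconcave smooth instances a polynomial value suffices with high probability. The proof combines the weights of [7] with an argument in the spirit of the loser gaps of [2, 4].

**Theorem 4.1.** *For every quasiconcave $\varphi$-smooth instance, every $p\in[1,\infty)$ and both norms,*
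$$\mathbb E\,|\mathcal Y_P\setminus\mathrm{CS}(p)|=O(N^k/p).$$
*In particular, $\mathrm{CS}(p)=\mathcal Y_P$ with probability $1-O(N^k/p)$.*

*Proof.* Put $g:=kn/p$. Let $x$ be Pareto optimal and not in $\mathrm{CS}(p)$. By 1.4(ii) we have $r(x)>0$, so we can set $\lambda_l:=1/r_l(x)$. Then
$$\big(\|r(x)\|_p^\lambda\big)^p=k,\qquad\langle\!\langle r(x)\rangle\!\rangle_p^\lambda=1+k/p .$$
A solution $z$ with $c_l\cdot(x-z)>g$ for some $l$ has $\lambda_lr_l(z)>1+k/p$. Since $(1+k/p)^p>k$, it is worse than $x$ in both norms. But $x$ is not a compromise solution, so there is some $z\ne x$ with $\max_lc_l\cdot(x-z)\le g$.

Choose $i$ with $z_i\ne x_i$, and let $b:=x_i$. Let $P_{i,b}$ be the set of Pareto optimal solutions of the subproblem in which variable $i$ is fixed to $b$. Then $x\in P_{i,b}$ and
$$\Gamma_x:=\min_{z\in\mathcal X:\,z_i\ne b}\ \max_l\ c_l\cdot(x-z)\ \in[0,g].$$

Now fix $i$, $b$ and all columns other than $c^i$. This determines $P_{i,b}$. For $x\in P_{i,b}$, subtracting $(2b-1)g\mathbb 1$ from $c^i$ decreases $\Gamma_x$ by exactly $g$. Also $\Pr[\Gamma_x=0]=0$. Therefore
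$$\Pr[0\le\Gamma_x\le g]=\Pr[\Gamma_x>0]-\Pr[\Gamma_x-g>0]$$
is at most the total variation distance between $c^i$ and its translate.

A quasiconcave density bounded by $\varphi$ has variation at most $2\varphi$. So translating one coordinate by $g$ costs at most $\varphi g$ in total variation distance, and the probability above is at most $k\varphi g$. With Theorem 1.3 we get
$$\mathbb E\,|\mathcal Y_P\setminus\mathrm{CS}(p)|\le k\varphi g\sum_{i,b}\mathbb E|P_{i,b}|=O(n\varphi g\,N^d)=O(N^k/p).$$
The last statement of the theorem follows from Markov's inequality and 1.4(i). $\square$

On instances with a large Pareto set, the $\ell^p$-norm thus passes from reaching almost nothing to reaching almost everything at $p\approx N$.

**Corollary 4.2.** *Let $n\to\infty$ and $\varphi_0\le\varphi\le2^{\sqrt n}$. There are quasiconcave $\varphi$-smooth instances on which*
$$\frac{\mathbb E|\mathrm{CS}_\ell(p)|}{\mathbb E|\mathcal Y_P|}\longrightarrow\begin{cases}0&\text{if }p\le N/\log^{11}N,\\[2pt]1&\text{if }p\ge N\log^{3d+1}N.\end{cases}$$

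*Proof.* Take the instances of Theorem 3.1(ii) for $p=1$. By 1.4(i), they satisfy $\mathbb E|\mathcal Y_P|=\Omega(N^d/\log^{3d}N)$. The first case follows from Theorem 2.1(ii), because $11d/2>k+3d$. The second follows from Theorem 4.1. $\square$

## 5 Conclusion and Open Questions

In smooth instances, the parameter of the $\ell^p$-norm controls how many solutions can be reached. In the range of Theorem 3.1 and for $p\le N$, the largest expected number is $(pN)^{(k-1)/2}$ up to logarithmic factors. The cornered norm offers no such control. There are instances on which $\mathrm{CS}_c(1)$ is, up to logarithmic factors, as large as the square of the upper bound for $\mathrm{CS}_\ell(2)$.

Our bounds leave the powers of the logarithm open when $p$ or $\varphi$ grows. It is also open whether $p$ must really be of order $N^k$ to reach *every* Pareto optimal solution, as opposed to most of them.

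Finally, the results count solutions and do not compute them. For problems with a pseudopolynomial algorithm, it would be interesting to enumerate $\mathrm{CS}_\ell(p)$ in expected time that reflects the bound of Theorem 2.1, without constructing the Pareto set first.
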